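\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ms}{\mathcal{M}^*}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Bn}{\mathcal{B}_n}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}
\title{The limits of model-free screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dedecker, Taupin and Tocquet proved two guarantees for a model-free screening rule: the Sure Screening Property, and a Berry-Esseen type bound on the False Positive Rate. We show that the two guarantees limit each other, whatever the rule. Suppose that at most $s$ variables are correlated with the response, with correlations at least $\rho$ in absolute value. Suppose that these variables and the response have bounded standardized moments of order at least 4, and that the Lyapunov ratios attached to the other variables are at most $\sqrt{n/\lambda}$. For fixed $\lambda$, $s=n^{a}$ and $\rho\asymp n^{-\kappa}$ with $0\le\kappa<1/2$, the minimax sum of the two errors converges to $\PP(\mathrm{Poisson}(\lambda)\le m)$, where $m$ is an explicit multiple of $a$, assumed not to be an integer. A trimmed rule attains this limit. We deduce the best constant in a one-sided Berry-Esseen bound for sure screening rules. Finally, for fixed $\rho$ and $r\geq4$ finite moments, the best worst-case probability of missing a variable that is compatible, up to a constant, with the false positive bound of Dedecker, Taupin and Tocquet is $\exp(-\Theta(\log^3 n))$. For their own rule, with a fixed threshold larger than 1, its exact order is $n^{1-r/2}$.
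\end{abstract}

\tableofcontents

\section{Introduction, objectives and notations}

We observe $n$ independent copies of a vector $(Y,X^{(1)},\ldots,X^{(p)})$ whose coordinates have finite positive variances. The variable $X^{(j)}$ is called \emph{active} if it is correlated with $Y$, and $\Ms$ is the set of active indices. A \emph{rule} is any measurable, possibly randomized, way of choosing $\Mh\subset\{1,\ldots,p\}$ from the whole sample. Its two errors are
$$
\Miss=\PP(\Ms\not\subset\Mh)\qquad\text{and}\qquad
\FPR=\EE\left[\frac{|\Mh\cap{\Ms}^c|}{|{\Ms}^c|}\right],
$$
with $0/0=0$. The Sure Screening Property (SSP) of Fan and Lv \cite{FL} is the convergence $\Miss\to0$. Prescribing the False Positive Rate (FPR) in screening was proposed by Zhao and Li \cite{ZL}.

Dedecker, Taupin and Tocquet \cite{DTT} study the rule based on White's statistic,
\begin{equation}\label{white}
\Mh_\gamma=\{j\,;\,|T_j|\ge\gamma\},\qquad
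T_j=\frac{\sum_{i}(X_i^{(j)}-\overline X^{(j)})(Y_i-\overline Y)}
{\big(\sum_{i}(X_i^{(j)}-\overline X^{(j)})^2(\hat\varepsilon_i^{(j)})^2\big)^{1/2}},
\end{equation}
where the $\hat\varepsilon^{(j)}_i$ are the least squares residuals of $Y$ on $(1,X^{(j)})$, and $\gamma$ is the two-sided Gaussian quantile of level $q\in(0,1)$. They bound $|\FPR-q|$ by $n^{-1/2}\log n$ times explicit moment ratios. They bound $\Miss$ by a multiple of $|\Ms|n^{-1/2}\log n$ under six moments, and point out that $|\Ms|n^{1-r/4}$ can be reached under $r>6$ moments.

We ask how far the bound on $\Miss$ can be improved while a bound of this type on the FPR is kept. Robust estimators of a mean have exponentially small deviation probabilities under two moments, so one could hope for an exponential rate. We shall see that no rule achieves this.

Let us define the classes of laws. Write $\tilde Z=Z-\EE Z$, $\sigma_Z=\|\tilde Z\|_2$ and
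$$
\beta(Z)=\frac{\|Z\|_3^3}{\|Z\|_2^3},\qquad
\beta_j=\max\big\{\beta(\tilde X^{(j)}),\,\beta(\tilde X^{(j)}\tilde Y)\big\},
$$
with $\beta(Z)=\infty$ if $Z\notin L^3$ or $Z=0$ almost surely. Fix $r\in[4,\infty)$, $t\in[4,\infty]$ and $M\ge3$. The parameters $\rho\in(0,1/2]$, $1\le s\le p$ and $\lambda>0$ may depend on $n$. Consider the following conditions.
\begin{itemize}
\item[(A)] $\|\tilde Y\|_t\le M\sigma_Y$ and $|\Ms|\le s$. For $j\in\Ms$, $\|\tilde X^{(j)}\|_r\le M\sigma_{X^{(j)}}$ and $|\mathrm{Corr}(X^{(j)},Y)|\ge\rho$.
\item[(B)] For $j\notin\Ms$, $\beta_j\le\sqrt{n/\lambda}$.
\end{itemize}
Let $\Pn$ be the class of laws satisfying (A), and $\Pn(\lambda)$ the class satisfying (A) and (B). The dependence between the explanatory variables is arbitrary, and so is $p\ge s$. The number $\lambda$ is an effective sample size: under (B), the Berry-Esseen error for the sum of the $\tilde X_i^{(j)}\tilde Y_i$ is $O(\lambda^{-1/2})$. The minimax risk is
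$$
R_n(\lambda)=\inf_{\Mh}\Big(\sup_{\Pn(\lambda)}\Miss+\sup_{\Pn(\lambda)}\FPR\Big)\in[0,1].
$$
It will be described in terms of
\begin{equation}\label{defg}
\theta=r-1-\frac rt,\qquad g_n(\lambda)=\rho^r\Big(\frac n\lambda\Big)^{\theta},\qquad
m_n=\frac{\log s}{\log g_n(\lambda)},\qquad F_k(\lambda)=e^{-\lambda}\sum_{i=0}^k\frac{\lambda^i}{i!}.
\end{equation}
Since $\theta\ge r/2$, we have $g_n(\lambda)\ge(n\rho^2/\lambda)^{r/2}$ for $\lambda\le n$.

Our main result, Theorem \ref{main}, assumes $\lambda+\log s=o(n\rho^2)$. If $\lambda$ is fixed and $m_n$ tends to a point of $(k,k+1)$, then $R_n(\lambda)\to F_k(\lambda)$. If $\lambda\to\infty$, the limit of the risk passes from 0 to 1 as $m_n/\lambda$ crosses 1. The mechanism is the following. An inactive variable may have a correlated bulk, cancelled by outliers whose number in the sample is approximately Poisson with mean $\lambda$. An active variable may have the same outliers, but $g_n(\lambda)$ times more rarely. Among $s$ active variables, some will show up to $\lfloor m_n\rfloor$ of them. A sure screening rule has to select these, and hence also every inactive variable that shows no more outliers than they do.

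We draw three further conclusions.
\begin{itemize}
\item For polynomial $s$ and $\rho$, outside the boundary cases, we find the best constant $K$ for which the SSP is compatible with $\FPR\le q+K\max_{j\notin\Ms}\beta_j/\sqrt n$. No constant works when $s$ is superpolynomial and $\log s=o(n\rho^2)$ (Proposition \ref{constant}).
\item For fixed $\rho$ and $t=r$, a rule satisfying the FPR inequality of \cite{DTT} up to a constant misses some active variable with probability at least $\exp(-C\log^3n)$ in the worst case. The rate $|\Ms|\exp(-\frac12\log^3n)$ is attainable (Proposition \ref{cube}).
\item For fixed $\rho$, fixed $\gamma>1$ and $t\ge r$, the worst-case value of $\Miss$ for the rule \eqref{white} has exact order $\min(1,sn^{1-r/2})$ (Proposition \ref{exact}).
\end{itemize}

Several ingredients are borrowed. Cancelling a mean by a rare distant atom is the idea of Bahadur and Savage \cite{BS}, and corresponds to $k=0$ above. The closest result we know is Theorem 3.5 of Devroye, Lerasle, Lugosi and Oliveira \cite{DLLO}. It shows that, when the Lyapunov ratio is at most $\beta$, one estimator of a mean can be sub-Gaussian at all levels $e^{-x}$ with $x$ up to order $n/\beta^2$, and not beyond. The scale $n/\beta^2$ and the use of Poisson laws in lower bounds both appear there. Hammouda, Minsker and Ndaoud \cite{HMN} use a rare mixture component to bound the length of sub-Gaussian confidence intervals from below. These bounds concern one mean and hold up to constant factors. Here the active and inactive variables obey different moment conditions and share one response, which produces the factor $\log g_n$, and we identify the limit of the risk itself. Averaging truncated likelihood ratios is a standard device in signal detection \cite{IS}, and for trimmed means under heavy tails we refer to \cite{LM,OOR}. Finally, Fan, Hall and Yao \cite{FHY} bound the number of null hypotheses that Student's statistic can calibrate simultaneously. Our restriction bears on the number of \emph{active} variables, and it applies to all rules.

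Section \ref{s2} contains the lower bound, and Section \ref{s3} a rule that matches it. Section \ref{s4} gives the main theorem, its consequences and an example. All proofs are in Section \ref{s5}.

\section{A lower bound for all screening rules}\label{s2}

We begin with a comparison lemma. Let $P$ and $Q$ be laws of a couple $(X,Y)$ with the same marginal for $Y$, such that $X$ is correlated with $Y$ under $P$ but not under $Q$. For $S\subset\{1,\ldots,p\}$, let $\PP_S$ be the law under which the $X^{(j)}$ are independent given $Y$, and $(X^{(j)},Y)$ has law $P$ for $j\in S$ and law $Q$ for $j\notin S$.

\begin{Lemma}\label{compare}
Suppose that $dQ/dP\le g$ on a Borel set $E$ and $dQ/dP\le1$ outside $E$, where $g\ge1$. For every rule and every integer $k\ge0$,
$$
\max_{|S|=s}\Miss(\PP_S)+\max_{|S|=s-1}\FPR(\PP_S)\ \ge\ \PP\big(\Bin(n,Q(E))\le k\big)-\sqrt{g^k/s}.
$$
\end{Lemma}

\begin{Proposition}\label{lower}
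If $0<\lambda\le n\rho^2/4$, then for every integer $k\ge0$,
$$
R_n(\lambda)\ \ge\ \PP\big(\Bin(n,\lambda/n)\le k\big)-\sqrt{g_n(\lambda)^k/s}.
$$
\end{Proposition}

Note that the bound is non-asymptotic and does not involve $p$ or $M$. It holds even for rules that know all the parameters and use all the variables jointly.

\section{Theoretical guarantees for a trimmed rule}\label{s3}

Let $0\le k\le n/4$ be an integer, and write $k'=k+1$ throughout. For $z\in\mathbb R^n$, let $S_k(z)$ be the sum of the coordinates left after deleting the $k$ smallest and the $k$ largest. Let $D_k(z)$ be the Euclidean norm of what is left after deleting the $k$ coordinates of largest absolute value. Given the columns $\bX=(X_i^{(j)})_{i\le n}$ and $\bY=(Y_i)_{i\le n}$, put
$$
\hat a=\frac{S_k(\bX)}{n-2k},\quad \hat b=\frac{S_k(\bY)}{n-2k},\quad
U_i=X_i^{(j)}-\hat a,\quad V_i=Y_i-\hat b,\quad W_i=U_iV_i.
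$$
For $\Gamma>0$, the trimmed rule $\Mh_{k,\Gamma}$ selects $j$ if and only if
\begin{equation}\label{rule}
|S_k(W)|>\Gamma\Big(D_k(W)+\frac{D_k(U)D_k(V)}{\sqrt n}\Big).
\end{equation}
This rule is marginal, needs only sorting, and is invariant under affine changes of each variable.

\subsection{Sure Screening Property}

\begin{Proposition}\label{ssp}
Assume that $k'+\log s=o(n\rho^2)$ and
$$
\limsup_{n\to\infty}\frac{\log s}{k'\log g_n(k')}<1.
$$
Let $\Gamma^2=k'\log(n\rho^2/k')$. Then $\Mh_{k,\Gamma}$ satisfies $\sup_{\Pn}\Miss\to0$.
\end{Proposition}

\subsection{Control of the False Positive Rate}

Let $\pi_n(\lambda)$ be the supremum over $\Pn(\lambda)$ of the FPR of $\Mh_{k,\Gamma}$.

\begin{Proposition}\label{fpr}
Assume that $k'=o(n)$ and $\Gamma^2/k'\to\infty$.
\begin{itemize}
\item[(i)] If $k$ and $\lambda$ are fixed, then $\limsup\pi_n(\lambda)\le F_k(\lambda)$.
\item[(ii)] If $\lambda\to\infty$ and $\limsup k/\lambda<1$, then $\pi_n(\lambda)\to0$.
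\end{itemize}
\end{Proposition}

\section{The limits of screening}\label{s4}

\subsection{The minimax risk}

\begin{Theorem}\label{main}
Assume that $\lambda+\log s=o(n\rho^2)$, and let $m_n$ be given by \eqref{defg}.
\begin{itemize}
\item[(i)] If $\lambda$ is fixed and $m_n\to m\in(k,k+1)$ for an integer $k\ge0$, then $R_n(\lambda)\to F_k(\lambda)$.
\item[(ii)] Let $\lambda\to\infty$. If $\limsup m_n/\lambda<1$, then $R_n(\lambda)\to0$. If $\liminf m_n/\lambda>1$, then $R_n(\lambda)\to1$.
\end{itemize}
In (i), and in the first case of (ii), the limit is attained by a trimmed rule which has the SSP uniformly on $\Pn$.
\end{Theorem}

If $s=n^{a+o(1)}$ and $\rho=n^{-\kappa+o(1)}$ with $0\le\kappa<1/2$, then $m=a/(\theta-r\kappa)$ in (i). The limiting risk is therefore a step function of $a$. The steps also occur in sparse problems: for $r=t=4$, $\rho=n^{-0.45}$ and $s=n^{0.9}$, the limit is $F_4(\lambda)$. The boundary cases, where $m$ is an integer or $m_n/\lambda\to1$, are not treated here.

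In the last case of (ii), a rule with $\FPR\le q+o(1)$ on $\Pn(\lambda)$ has $\PP(\Ms\subset\Mh)\le q+o(1)$ in the worst case. One does as well by ignoring the data and selecting everything with probability $q$.

\subsection{The best constant in a Berry-Esseen bound}

Let $q\in(0,1)$. Consider sequences of rules such that
\begin{equation}\label{both}
\sup_{\Pn}\Miss\to0\qquad\text{and}\qquad
\FPR\le q+\frac{K_n}{\sqrt n}\max_{j\notin\Ms}\beta_j\quad\text{on }\Pn\text{ for all large }n,
\end{equation}
where $K_n>0$, and put $K_k^*(q)=\max_{\lambda>0}\sqrt\lambda\,(F_k(\lambda)-q)$.

\begin{Proposition}\label{constant}
\begin{itemize}
\item[(i)] Let $s=n^{a+o(1)}$ and $\rho=n^{-\kappa+o(1)}$, with $0\le\kappa<1/2$ and $k<a/(\theta-r\kappa)<k+1$. Then \eqref{both} implies $\liminf K_n\ge K_k^*(q)$. Conversely, the rule of Proposition \ref{ssp} satisfies \eqref{both} with $K_n=K$ for every $K>K^*_k(q)$.
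\item[(ii)] If $\log s/\log n\to\infty$ and $\log s=o(n\rho^2)$, then \eqref{both} implies
$$
K_n\ge(1-q-o(1))\sqrt{\frac{\log s}{\theta\log n}}.
$$
\end{itemize}
\end{Proposition}

Thus a Berry-Esseen bound with a fixed constant confines sure screening to polynomially many active variables. This holds even for a bounded response ($t=\infty$) and fixed $\rho$.

\subsection{The best rate compatible with the inequality of \cite{DTT}}

Proposition 3.2 of \cite{DTT} states that the rule \eqref{white} satisfies $|\FPR-q|\le\Bn$, where
$$
\Bn=2\Big(\frac{\log n}{\sqrt n}H_1^*+\frac{H_2^*}{\sqrt n}+\frac{H_3^*}{\sqrt{n\log n}}+\frac{H_4^*}{n}+\frac{H_5^*}{n^{3/2}}\Big),
\qquad H_i^*=\max_{j\notin\Ms}H_i(X^{(j)},Y).
$$
The $H_i$ are the moment ratios defined in \cite[(5.11)--(5.16)]{DTT}. We use only the two properties of them recorded in Lemma \ref{H} below. Call a rule \emph{$C$-calibrated} if $|\FPR-q|\le C\Bn$ for all large $n$, all $p$, and all laws with $\Ms\ne\{1,\ldots,p\}$ for which $\Bn$ is finite.

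\begin{Proposition}\label{cube}
Let $\rho$ and $q$ be fixed, and let $t=r$.
\begin{itemize}
\item[(i)] For every $C$ there is $C'=C'(C,q,r)$ such that every $C$-calibrated rule satisfies, already for $p=s=1$ and for all large $n$,
$$\sup_{\Pn}\Miss\ge\exp(-C'\log^3n).$$
\item[(ii)] Let $k'=\lceil\log^2n\rceil$ and $\Gamma^2=\log^3n$. If $\Mh$ is $C$-calibrated, then $\Mh\cup\Mh_{k,\Gamma}$ is $(C+C_0)$-calibrated for a numerical constant $C_0$. For all large $n$, this union satisfies on $\Pn$
$$\Miss\le|\Ms|\exp\big(-\tfrac12\log^3n\big).$$
\end{itemize}
\end{Proposition}

Part (ii) applies to $\Mh=\Mh_\gamma$. It needs only four moments for the response and the active variables, and the tuning depends only on $n$. By part (i), the power 3 cannot be raised, however large the finite number $r$ is.

\subsection{The exact rate of the rule \eqref{white}}

\begin{Proposition}\label{exact}
Let $\rho$ and $\gamma>1$ be fixed, and let $t\ge r$. There are constants $c,C>0$, not depending on $n$, $s$ or $p$, such that for all large $n$ the rule $\Mh_\gamma$ satisfies
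$$
c\min(1,sn^{1-r/2})\le\sup_{\Pn}\Miss\le Csn^{1-r/2}.
$$
If $sn^{1-r/2}\to\infty$, the supremum tends to 1. The lower bounds hold with a binary response.
\end{Proposition}

The rule \eqref{white} therefore has the SSP uniformly on $\Pn$ if and only if $s=o(n^{r/2-1})$. With twelve moments, the rate $n^{-2}|\Ms|$ indicated in \cite{DTT} becomes $n^{-5}|\Ms|$, and this is optimal for that rule. The condition $\gamma>1$ holds for every $q\le0.31$.

\subsection{An example with Student noise}

The lower bound does not require unusual active variables.

\begin{Proposition}\label{student}
Let $Y$ be a symmetric random sign. Let the active variables, at most $s=n^{a+o(1)}$ in number, be $X^{(j)}=Y+\zeta^{(j)}$, where the $\zeta^{(j)}$ are independent Student variables with $\nu>4$ degrees of freedom, independent of $Y$. Let the inactive variables satisfy (B) with $\lambda$ fixed. If $k<a/(\nu-1)<k+1$, the minimax risk over this class of laws tends to $F_k(\lambda)$.
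\end{Proposition}

\section{Proofs}\label{s5}

\subsection{Known results and preliminary lemmas}

Below, $\bZ=(Z_1,\ldots,Z_n)$ consists of independent copies of $Z$. We write $|z|$ for the Euclidean norm, and $z_{I^c}$ for the vector $z$ without its coordinates in $I$. The value of $C$ may change from line to line. We use the following classical bounds (see \cite{BLM,Pet}).

\emph{Bernstein's inequality.} If $|Z|\le b$ and $\ell>0$, then
\begin{equation}\label{bern}
\PP\Big(\sum_i(Z_i-\EE Z)>\sqrt{2n\ell\,\EE Z^2}+b\ell\Big)\le e^{-\ell}.
\end{equation}
\emph{Chernoff's inequality.} If $N$ is binomial with mean $\mu$ and $x>0$, then
\begin{equation}\label{cher}
\PP(N\ge x)\le(e\mu/x)^x.
\end{equation}
\emph{The Fuk-Nagaev inequality.} If $u\ge2$, $\|Z\|_u\le b$ and $x>0$, then
\begin{equation}\label{FN}
\PP(|\overline Z-\EE Z|>x)\le C(u,b,x)\,n^{1-u}.
\end{equation}
\emph{The Berry-Esseen and von Bahr-Esseen inequalities.} If $\EE Z=0$, $\|Z\|_2=1$ and $x>0$, then, with a numerical constant $C$,
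\begin{equation}\label{BE}
\PP\Big(\Big|\sum_iZ_i\Big|>x\sqrt n\Big)\le e^{-x^2/2}+\frac{C\beta(Z)}{\sqrt n},\qquad
\PP(|\bZ|^2>4n)\le\frac{C\beta(Z)}{\sqrt n}.
\end{equation}

\begin{Lemma}\label{det}
We have $D_k(z)=\min_{|I|\le k}|z_{I^c}|$, so that $D_k$ is 1-Lipschitz. If $|I|\le k$, then
$$
\Big|S_k(z)-\sum_{i\notin I}z_i\Big|\le3\sqrt k\,|z_{I^c}|.
$$
\end{Lemma}

\begin{proof}
The first formula is clear, and shows that $D_k$ is the distance to the set of vectors with at most $k$ nonzero coordinates. The set $J$ of the $2k$ indices deleted in $S_k$ contains $k$ coordinates of largest absolute value. Hence $|z_{J^c}|\le D_k(z)\le|z_{I^c}|$. The difference to be bounded equals $\sum_{I\setminus J}z_i-\sum_{J\setminus I}z_i$, whose modulus is at most $\sqrt k|z_{J^c}|+\sqrt{2k}|z_{I^c}|$.
\end{proof}

The next lemma is the source of the Poisson law in the upper bound. It says that, among laws with a given Lyapunov ratio, rare atoms of mass $\lambda/n$ are asymptotically the most likely to have their variance removed by trimming.

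\begin{Lemma}\label{ball}
Let $\|Z\|_2=1$ and $\EE|Z|^3\le\sqrt{n/\lambda}$.
\begin{itemize}
\item[(a)] If $32k\le\lambda$, then $\PP(D_k(\bZ)^2\le n/8)\le32/\lambda$.
\item[(b)] If $0<\epsilon<1$ and $\epsilon k'\le\lambda$, then
$$
\PP\big(D_k(\bZ)^2\le\epsilon^4n/12\big)\le\max\Big\{\epsilon,\ \PP\big(\Bin(n,(1-\epsilon)\lambda/n)\le k+\epsilon\lambda\big)\Big\}.
$$
\end{itemize}
\end{Lemma}

\begin{proof}
For $u>0$ let $v=\EE(Z^2\one_{|Z|\le u})$. We have $D_k(\bZ)^2\ge\sum_iZ_i^2\one_{|Z_i|\le u}-ku^2$, and each summand has variance at most $u^2v$. When $v>0$, Chebyshev's inequality gives
\begin{equation}\label{cheb}
\PP\big(D_k(\bZ)^2\le nv/2-ku^2\big)\le\frac{4u^2}{nv}.
\end{equation}
For (a), take $u^2=4n/\lambda$. Then $v\ge1-\EE|Z|^3/u\ge1/2$ and $ku^2\le n/8$, so \eqref{cheb} gives the claim.

For (b), take $u^2=\epsilon^3n/(12\lambda)$. Suppose first that $v>\epsilon/3$. As $ku^2\le\epsilon^2n/12$, we have $nv/2-ku^2\ge\epsilon n/12$. The right-hand side of \eqref{cheb} is at most $\epsilon^2/\lambda\le\epsilon$, as required.

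Suppose now that $v\le\epsilon/3$. H\"older's inequality gives $1-v\le(\EE|Z|^3)^{2/3}\PP(|Z|>u)^{1/3}$, whence
$$\PP(|Z|>u)\ge(1-v)^3\lambda/n\ge(1-\epsilon)\lambda/n.$$
Let $N=\#\{i\,;\,|Z_i|>u\}$. Since $D_k(\bZ)^2\ge(N-k)u^2$, the event in (b) implies $N\le k+\epsilon\lambda$.
\end{proof}

In the next two lemmas, $X$ and $Y$ are centered with variance 1, $\xi=XY$, and $\bxi=(X_iY_i)_{i\le n}$. By invariance, this normalization is no restriction. We shall use the identity
\begin{equation}\label{W}
W_i=\xi_i-\hat bX_i-\hat aY_i+\hat a\hat b.
\end{equation}

\begin{Lemma}\label{null}
Assume that $\EE\xi=0$ and $0<\sigma:=\|\xi\|_2<\infty$. For $x\ge1$, let $\Omega_x$ be the event that, for each $Z\in\{X,Y,\xi\}$,
$$\Big|\sum_iZ_i\Big|\le x\sqrt{k'n}\,\|Z\|_2\qquad\text{and}\qquad|\bZ|\le x\sqrt n\,\|Z\|_2.$$
Then $\PP(\Omega_x^c)\le6/x^2$. On $\Omega_x$, with $C_x$ depending only on $x$,
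$$
|U-\bX|+|V-\bY|+|W-\bxi|\le C_x\sqrt{k'},\qquad |S_k(W)|\le C_x\big(\sigma\sqrt{k'n}+k'\big).
$$
\end{Lemma}

\begin{proof}
The probability bound is Markov's inequality. On $\Omega_x$, Lemma \ref{det} with $I=\emptyset$ gives $|\hat a|,|\hat b|\le8x\sqrt{k'/n}$. By \eqref{W} and $k'\le n$, the first estimate follows, as does $|\sum_i(W_i-\xi_i)|\le C_xk'$. The second estimate then follows from $|S_k(W)|\le|\sum_iW_i|+3\sqrt k|W|$.
\end{proof}

\begin{Lemma}\label{alt}
There is $c_M\in(0,1/4]$, depending only on $M$, with the following property. Assume that $\|X\|_4,\|Y\|_4\le M$ and $|\EE\xi|\ge\rho$. Let $\ell>0$ and $A,B\ge1$ satisfy
$$
\max(k',\Gamma^2)\le\ell\le c_Mn\rho^2,\qquad AB\le\frac{c_Mn\rho}{\ell},\qquad \PP(|X|>A\text{ or }|Y|>B)\le\frac\ell n.
$$
Let $I=\{i\,;\,|X_i|>A\text{ or }|Y_i|>B\}$. The probability that $|I|\le k$ and \eqref{rule} fails is at most $9e^{-\ell}$.
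\end{Lemma}

\begin{proof}
Here $C$ depends only on $M$. For $Z\in\{X,Y,\xi\}$ let $Z^\circ=Z\one_{|X|\le A,\,|Y|\le B}$. It is bounded by $b_Z$, equal to $A$, $B$ and $AB$ respectively. Put $d_Z=\sqrt n+b_Z\sqrt\ell$ and $d=d_\xi$. Then
\begin{equation}\label{d}
d_X,d_Y\le d,\qquad \frac{d_Xd_Y}{\sqrt n}\le3d,\qquad \sqrt\ell\,d\le2\sqrt{c_M}\,n\rho.
\end{equation}
Since $\|Z\|_2\le M^2$, the Cauchy-Schwarz inequality gives $n|\EE Z^\circ-\EE Z|\le M^2\sqrt{n\ell}$. Apply \eqref{bern} to $Z^\circ$, $-Z^\circ$ and $(Z^\circ)^2$, using $\EE(Z^\circ)^4\le b_Z^2M^4$. Outside an event of probability at most $9e^{-\ell}$, we have, for the three choices of $Z$,
$$
\Big|\sum_{i\notin I}Z_i-n\EE Z\Big|\le C\sqrt\ell\,d,\qquad |\bZ_{I^c}|\le Cd_Z.
$$
Assume these bounds and $|I|\le k$. Lemma \ref{det} gives $|\hat a|,|\hat b|\le C\sqrt\ell\,d/n$, which is at most 1 if $c_M$ is small. By \eqref{W},
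$$
\Big|\sum_{i\notin I}W_i-n\EE\xi\Big|\le C\sqrt\ell\,d,\qquad |W_{I^c}|\le Cd,\qquad |U_{I^c}|\le Cd_X,\qquad|V_{I^c}|\le Cd_Y.
$$
By Lemma \ref{det} and \eqref{d}, the left-hand side of \eqref{rule} is at least $n\rho-C\sqrt\ell\,d$, and the right-hand side is at most $C\sqrt\ell\,d$. The last bound in \eqref{d} shows that \eqref{rule} holds if $c_M$ is small enough.
\end{proof}

\subsection{Proof of Lemma \ref{compare}}

Fix $S$ with $|S|=s$. For $j\in S$, let
$$
L_j=\prod_{i=1}^n\frac{dQ}{dP}(X_i^{(j)},Y_i),\qquad N_j=\#\{i\,;\,(X_i^{(j)},Y_i)\in E\},\qquad L_j'=L_j\one_{N_j\le k}.
$$
As $P$ and $Q$ have the same marginal for $Y$, $L_j$ is the density of the sample under $\PP_{S\setminus\{j\}}$ with respect to its law under $\PP_S$.

Under $\PP_S$ and given $\bY$, the $L_j'$ are independent and identically distributed, and bounded by $g^k$. Their common conditional mean is $\psi=\PP_{S\setminus\{j\}}(N_j\le k\mid\bY)\in[0,1]$, and $\EE\psi=\PP(\Bin(n,Q(E))\le k)$. Their conditional variance is at most $g^k$. Hence $L=s^{-1}\sum_{j\in S}L_j'$ satisfies $\EE_S|L-\psi|\le\sqrt{g^k/s}$, and
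$$
\frac1s\sum_{j\in S}\PP_{S\setminus\{j\}}(j\in\Mh)\ \ge\ \EE_S\big(L\one_{S\subset\Mh}\big)\ \ge\ \EE\psi-\Miss(\PP_S)-\sqrt{g^k/s}.
$$
Now average over $S$. If $S$ is uniform and $j$ is uniform in $S$, then $S'=S\setminus\{j\}$ is uniform among the sets of size $s-1$, and $j$ is uniform in the complement of $S'$. So the average of the left-hand side is the average of $\FPR(\PP_{S'})$. \qed

\subsection{Proof of Proposition \ref{lower}}

Let $\delta=\lambda/n$ and $g=g_n(\lambda)$. The assumption gives $\delta\le1/16$ and $g\ge16$. Put
$$
B=2\delta^{-1/t},\qquad A=(1-\delta)\rho\,\delta^{-1+1/t},
$$
so that $\delta AB=2\rho(1-\delta)$ and $\delta A^r\le g$. Let $(X,Y)=(\eta H,\eta G)$, where $\eta$ is a symmetric sign independent of $(H,G)$, and $(H,G)$ is drawn as follows.
\begin{itemize}
\item With probability $1-\delta$, $G=1$ and $H$ is a sign with mean $2\rho$.
\item With probability $\delta$, $G=B$. In this case $H=-A$ with probability $\alpha$, and $H=0$ otherwise.
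\end{itemize}
Let $P$ correspond to $\alpha=1/g$ and $Q$ to $\alpha=1$. Both variables are centered, the law of $Y$ does not depend on $\alpha$, and
$$
\EE XY=2\rho(1-\delta)(1-\alpha).
$$
We have $1\le\sigma_Y^2\le1+4\sqrt\delta\le2$ and $\|Y\|_t\le3$.

Under $P$, $\EE|X|^r\le2$ and $\sigma_X^2\ge15/16$. Thus $\|X\|_r\le3\sigma_X$ and $\sigma_X\le2^{1/4}$, and the correlation is at least $2\rho(15/16)^22^{-3/4}\ge\rho$.

Under $Q$, the correlation is zero. For $Z=X$ and $Z=XY$, each value of $|Z|$ has probability at least $\delta$. Hence $\beta(Z)\le\|Z\|_\infty/\|Z\|_2\le\delta^{-1/2}$.

Consequently $\PP_S\in\Pn(\lambda)$ whenever $|S|\le s$. The set $E=\{|Y|=B,\ X\ne0\}$ satisfies $Q(E)=\delta$, with $dQ/dP=g$ on $E$ and $dQ/dP\le1$ elsewhere. Lemma \ref{compare} concludes the proof. \qed

\subsection{Proof of Proposition \ref{ssp}}

Standardize the variables, and let $g=g_n(k')\ge(n\rho^2/k')^{r/2}\to\infty$. Choose $\epsilon\in(0,1/2)$ such that $s\le g^{(1-2\epsilon)k'}$ for large $n$. Put
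$$
\ell=\Gamma^2+\log s,\qquad B=(n/k')^{1/t}\log g,\qquad A=\frac{c_Mn\rho}{\ell B}.
$$
Then $\ell=o(n\rho^2)$ and, for large $n$, $k'\le\ell\le2k'\log g$. Therefore
$$A\ge\frac{c_M\,\rho\,(n/k')^{1-1/t}}{2\log^2g}.$$
By Markov's inequality, for every active $j$,
$$
n\PP(|Y|>B)=o(k'),\qquad n\PP(|X^{(j)}|>A)\le nM^rA^{-r}\le Ck'\frac{(\log g)^{2r}}{g}=o(k').
$$
The second estimate also shows that $A\to\infty$. So Lemma \ref{alt} applies to all active variables for large $n$.

Let $N_0=\#\{i\,;\,|Y_i|>B\}$ and $N_j=\#\{i\,;\,|X_i^{(j)}|>A\}$. Markov's inequality gives $\PP(N_0>\epsilon k')\to0$, and \eqref{cher} gives
$$\PP\big(N_j\ge(1-\epsilon)k'\big)\le g^{-(1-\epsilon-o(1))k'}.$$
If neither event occurs, the set $I$ of Lemma \ref{alt} has fewer than $k'$ elements, hence at most $k$. The event concerning $N_0$ is the same for all $j$, so it is counted only once:
$$
\Miss\le\PP(N_0>\epsilon k')+s\,g^{-(1-\epsilon-o(1))k'}+9se^{-\ell}
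\le o(1)+g^{-(\epsilon-o(1))k'}+9e^{-\Gamma^2}.
$$
All these bounds are uniform on $\Pn$, and the right-hand side tends to 0. \qed

\subsection{Proof of Proposition \ref{fpr}}

Consider an inactive variable $X$, standardize $X$ and $Y$, and use the notations of Lemma \ref{null}. Let $Z=\xi/\sigma$ if $\sigma\ge1$, and $Z=X$ if $\sigma<1$. In both cases $\|Z\|_2=1$ and $\EE|Z|^3\le\sqrt{n/\lambda}$. Lemma \ref{ball}(a), with $n/M^6$ in place of $\lambda$, shows that $\Omega'=\{D_k(\bY)^2>n/8\}$ has probability at least $1-32M^6/n$ for large $n$.

Fix $x\ge1$, and suppose that \eqref{rule} holds on $\Omega_x\cap\Omega'$. If $\sigma\ge1$, Lemma \ref{null} gives
$$
D_k(\bxi)\le D_k(W)+C_x\sqrt{k'}\le\frac{2C_x\sigma\sqrt{k'n}}{\Gamma}+C_x\sqrt{k'}.
$$
If $\sigma<1$, we use the second term in \eqref{rule}. For large $n$, $D_k(V)\ge\sqrt{n/8}-C_x\sqrt{k'}\ge\sqrt n/3$, so
$$
D_k(\bX)\le D_k(U)+C_x\sqrt{k'}\le\frac{6C_x\sqrt{k'n}}{\Gamma}+C_x\sqrt{k'}.
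$$
In both cases $D_k(\bZ)=o(\sqrt n)$, uniformly in the law. By Lemma \ref{ball}(b), for all small $\epsilon>0$,
$$
\limsup\pi_n(\lambda)\le\frac6{x^2}+\epsilon+\limsup\PP\big(\Bin(n,(1-\epsilon)\lambda/n)\le k+\epsilon\lambda\big).
$$
In case (i), the last term is $F_k((1-\epsilon)\lambda)$ as soon as $\epsilon\lambda<1$. In case (ii), it is zero for small $\epsilon$, by Chebyshev's inequality. Let $x\to\infty$ and $\epsilon\to0$. \qed

\subsection{Proof of Theorem \ref{main}}

We have $g=g_n(\lambda)\to\infty$ and $g^k/s=g^{k-m_n}$. In case (i), Proposition \ref{lower} gives $\liminf R_n(\lambda)\ge F_k(\lambda)$. In the last case of (ii), apply it with $k=\lfloor c\lambda\rfloor$, where $1<c<\liminf m_n/\lambda$. The binomial probability then tends to 1, and $g^{k-m_n}\to0$.

For the upper bounds, use the given $k$ in case (i). In the first case of (ii), use $k=\lfloor c\lambda\rfloor$ with $\limsup m_n/\lambda<c<1$. In both cases $k'\asymp\lambda$, so that $k'=o(n\rho^2)$, $\log g_n(k')\sim\log g$ and $\limsup m_n/k'<1$. Proposition \ref{ssp} applies, and its threshold satisfies $\Gamma^2/k'\to\infty$. Proposition \ref{fpr} then bounds the FPR. \qed

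\subsection{Proof of Proposition \ref{constant}}

For every $\lambda>0$, \eqref{both} implies
\begin{equation}\label{RK}
R_n(\lambda)\le q+K_n/\sqrt\lambda+o(1).
\end{equation}
In case (i), Theorem \ref{main}(i) gives $\liminf K_n\ge\sqrt\lambda(F_k(\lambda)-q)$ for each fixed $\lambda$, which is the first claim.

For the converse, the rule of Proposition \ref{ssp} has the SSP and does not depend on $\lambda$. The functions $\pi_n$ are nonincreasing and bounded by 1, and $F_k$ decreases continuously from 1 to 0. Applying Proposition \ref{fpr}(i) on a finite grid of values of $\lambda$, we obtain
$$\limsup_{n\to\infty}\ \sup_{\lambda>0}\big(\pi_n(\lambda)-F_k(\lambda)\big)\le0.$$
If $K>K_k^*(q)$, the function $q+K/\sqrt\lambda-F_k(\lambda)$ is at least $(K-K_k^*(q))/\sqrt\lambda$ and tends to $q$ at infinity, so its infimum is positive. Hence, for large $n$, $\pi_n(\lambda)\le q+K/\sqrt\lambda$ for all $\lambda$. Take $\lambda=n/\max_{j\notin\Ms}\beta_j^2$; if this maximum is infinite there is nothing to prove.

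In case (ii), fix $\epsilon\in(0,1)$ and take $\lambda=(1-\epsilon)\log s/(\theta\log n)\to\infty$. Then $\log g_n(\lambda)\le\theta\log n$, so $m_n/\lambda\ge1/(1-\epsilon)$ and $R_n(\lambda)\to1$. By \eqref{RK}, $K_n\ge(1-q-o(1))\sqrt\lambda$. Let $\epsilon\to0$. \qed

\subsection{Proof of Proposition \ref{cube}}

For $A>1$ and $\delta\in(0,1)$, let $P_{A,\delta}$ be the law of $(\eta H,\eta G)$, where $\eta$ is an independent symmetric sign. Here $(H,G)=(-A,A)$ with probability $\delta$; otherwise $G=1$ and $H$ is a sign with mean $3/4$. Let $Q_\delta$ be this law when $\delta A^2=3(1-\delta)/4$. Under $Q_\delta$, the two variables are uncorrelated.

\begin{Lemma}\label{H}
(a) For an uncorrelated couple $(X,Y)$,
$$H_1\ge\beta(\tilde X\tilde Y)+\frac{\sigma_X\sigma_Y}{\|\tilde X\tilde Y\|_2}\qquad\text{and}\qquad H_2\ge\beta(\tilde X)+\beta(\tilde Y).$$
(b) Under $Q_\delta$, as $\delta\to0$, $H_1+\cdots+H_5=O(\delta^{-1/2})$.
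\end{Lemma}

\begin{proof}
In the notations of \cite{DTT}, $\tau=0$ and $\varepsilon=\tilde Y$ in both parts. With $\xi=\tilde X\tilde Y$, formula (5.12) there reads
$$H_1=\frac1{\sqrt{2\pi}}\Big(\frac{3\sigma_X\sigma_Y}{\|\xi\|_2}+\frac1K\Big),$$
where $K$ is the minimum of nine terms given in (5.11), one of which is $\|\xi\|_2^2/(4\|\xi\|_4^2)$. The quantity $H_2$ is a sum of nonnegative terms, including $32\|\tilde X\|_4^2/\sigma_X^2$ and $12\|\tilde Y\|_4^2/\sigma_Y^2$. Part (a) follows, because $\beta(Z)\le\|Z\|_4^2/\|Z\|_2^2$.

Under $Q_\delta$ we have $|X|=|Y|$, so every norm in (5.11)--(5.16) is a power of some $\mu_v=\EE|X|^v$. With $w=\delta^{-1/2}$, we have $\mu_v\asymp w^{v-2}$ for $v\ge2$. Also $\sigma_X=\sigma_Y\asymp1$ and $\mathrm{Var}(X^2Y^2)\asymp\mu_8$. Up to constant factors, the finite terms in $K$ are $\mu_4/\mu_3$, $\mu_4^{-1/2}$ and $\mu_4/\mu_8^{1/2}$. So $K\asymp1/w$ and $H_1=O(w)$. Up to constant factors, each nonzero term of $H_2$ is one of
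$$
1,\quad\mu_3,\quad\mu_4^{1/2},\quad\frac{\mu_6^{1/2}}{\mu_3},\quad\frac{\mu_6}{\mu_4^{3/2}},\quad\frac{\mu_{12}}{\mu_8^{3/2}},\quad\frac{\mu_4^{1/2}}{\mu_3},\quad\frac{\mu_6^{1/2}}{\mu_4},\quad\frac{\mu_3}{\mu_4},
$$
and all of these are $O(w)$. Finally, $H_3\asymp K$, $H_4\asymp1+1/\mu_3$ and $H_5\asymp\mu_4^{1/2}/\mu_3$ are bounded.
\end{proof}

\noindent\emph{Proof of (i).} Let $p=1$, $\lambda=C_1\log^2n$ and $\delta=\lambda/n$. By Lemma \ref{H}(b), $\Bn=O(\log n/\sqrt\lambda)$ under $Q=Q_\delta$. If $C_1=C_1(C,q)$ is large enough, the variable is therefore left out with $Q$-probability at least $(1-q)/2$.

Keep the same $A$, and let $P=P_{A,A^{-r}}$. Under $P$ we have $\EE|X|^r=\EE|Y|^r\le2$, the variances are at least 1, and the correlation tends to $3/4$. So $P\in\Pn$ for large $n$. On $E=\{|X|=A\}$ we have $dQ/dP=\delta A^r\le n^{r/2}$. Outside $E$ we have $dQ/dP\le1$, since $A^{-r}\le\delta$ for large $n$. Let $N$ be the number of observations in $E$. By Chebyshev's inequality, $N>2\lambda$ has $Q$-probability at most $1/\lambda$. On $\{N\le2\lambda\}$, the likelihood ratio of the sample is at most $n^{r\lambda}$. Thus
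$$
\Miss(P)\ge n^{-r\lambda}\Big(\frac{1-q}2-\frac1\lambda\Big)\ge\exp(-2rC_1\log^3n)
$$
for large $n$.

\medskip
\noindent\emph{Proof of (ii).} For an inactive variable, standardized as in Lemma \ref{null}, put
$$
\alpha=\frac{\log n}{\sqrt n}\Big(\beta(\xi)+\frac1\sigma\Big)+\frac{\beta(X)+\beta(Y)}{\sqrt n}.
$$
Lemma \ref{H}(a) gives $\alpha\le\Bn$. Taking the union increases the FPR by at most the FPR of $\Mh_{k,\Gamma}$. It therefore suffices to show that \eqref{rule} has probability at most $C_0\alpha$. For this we may assume that $\alpha$ is smaller than a suitable numerical constant.

By \eqref{BE} and $e^{-2k'}\le n^{-1/2}\le\alpha$, we have $\PP(\Omega_2^c)\le C\alpha$, with $C$ numerical. Apply Lemma \ref{ball}(a) to $\xi/\sigma$, with $\lambda=n/\beta(\xi)^2\ge\alpha^{-2}\log^2n\ge32k$. It gives $\PP(D_k(\bxi)^2\le n\sigma^2/8)\le32\alpha^2$. Moreover, $\sqrt{k'}\le2\alpha\sigma\sqrt n$. Outside these two events, Lemma \ref{null} yields
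$$
D_k(W)\ge\sigma\sqrt n/4\qquad\text{and}\qquad|S_k(W)|\le C\sigma\sqrt{k'n}.
$$
As $\Gamma^2/k'\to\infty$, \eqref{rule} then fails for all $n$ larger than a numerical constant. This proves the calibration.

For an active variable, apply Lemma \ref{alt} with $\ell=\log^3n$ and $A=B=n^{2/5}$. Its assumptions hold for large $n$, because $\PP(|X|>A\text{ or }|Y|>B)\le2M^4n^{-8/5}$. By \eqref{cher}, the variable is missed with probability at most
$$
9e^{-\log^3n}+\big(2eM^4n^{-3/5}\big)^{k'}\le\exp\big(-\tfrac12\log^3n\big)
$$
for large $n$. A union bound over $\Ms$ completes the proof. \qed

\subsection{Proof of Proposition \ref{exact}}

Write $T_j=S/D$, with $S$ the numerator and $D$ the denominator in \eqref{white}. We set $|T_j|=\infty$ if $D=0\ne S$.

\emph{Upper bound.} Standardize an active couple $(X,Y)$. The residual vector is an orthogonal projection of $\bY$, so
$$D\le2\max_i|X_i|\cdot|\bY|.$$
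The variables $X$, $Y$, $Y^2$ and $XY$ have $L^{r/2}$ norm at most $M^2$. By \eqref{FN}, outside an event of probability $O(n^{1-r/2})$,
$$
|\overline X|,|\overline Y|\le\frac{\sqrt\rho}2,\qquad\Big|\frac1n\sum_iX_iY_i-\EE XY\Big|\le\frac\rho4,\qquad|\bY|^2\le2n.
$$
By Markov's inequality, outside another such event, $\max_i|X_i|\le\rho\sqrt n/(6\gamma)$. Then $|S|\ge n\rho/2$ and $D\le\sqrt2\,n\rho/(3\gamma)$, so that $|T_j|\ge\gamma$. Sum over $j\in\Ms$.

\emph{Lower bound.} Fix $b>0$ with $b^2/(4+b^2)>1/\gamma$. Let $Y$ be a symmetric sign. For $j\le s$, let $X^{(j)}=YH^{(j)}$, where the $H^{(j)}$ are independent of each other and of $Y$. Each equals $b\sqrt n$ with probability $\delta=(b\sqrt n)^{-r}$, and is otherwise uniform on $\{1,2\}$. Let the remaining variables be independent symmetric signs. For $j\le s$ and large $n$, we have $\|X^{(j)}\|_r\le3\le3\sigma_{X^{(j)}}$, and the correlation with $Y$ tends to $3/\sqrt{10}$. So this law is in $\Pn$ for large $n$.

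Suppose that $|\overline Y|\le1/6$ and that $H_i^{(j)}=b\sqrt n$ for exactly one index $i$. Drop the superscript $j$. For large $n$, $|\overline X|\le3$, and so $S=\sum_lH_l-n\overline X\,\overline Y\ge n/2$. The leverage
$$
h=\frac{(X_i-\overline X)^2}{\sum_l(X_l-\overline X)^2}
$$
is at least $(b\sqrt n-3)^2/((4+b^2)n)$. Since $(X_i-\overline X)\hat\varepsilon_i=(X_i-\overline X)(Y_i-\overline Y)-hS$, we get
$$
\frac DS\ge h-\frac{2(b\sqrt n+3)}{n/2}>\frac1\gamma
$$
for large $n$. The variable is thus missed. By independence,
$$
\Miss\ge\PP(|\overline Y|\le1/6)\,\Big(1-\exp\big(-sn\delta(1-\delta)^{n-1}\big)\Big).
$$
The first factor tends to 1, and $n\delta(1-\delta)^{n-1}\sim b^{-r}n^{1-r/2}$. Both lower bounds follow. \qed

\subsection{Proof of Proposition \ref{student}}

For the upper bound, choose $r\in[4,\nu)$ so close to $\nu$ that $k<a/(r-1)<k+1$. The class is contained in $\Pn(\lambda)$ with $t=\infty$, $\rho=1/2$ and $M$ large enough. Theorem \ref{main}(i) applies.

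For the lower bound, let $\mu$ be the law of $1+\zeta^{(1)}$. By symmetry of the noise, an active couple has the law $P$ of $(YH,Y)$, with $H\sim\mu$ independent of $Y$. Fix $\lambda'>\lambda$ and put $\delta=\lambda'/n$. Define $Q$ in the same way, with $\mu$ replaced by
$$
(1-\delta)\mu+\delta\,\mu(\,\cdot\mid J),\qquad J=\big[-A(1+1/\log n),\,-A\big].
$$
The mean of $\mu(\cdot\mid J)$ is continuous in $A$ and belongs to $J$. We can therefore choose $A\sim1/\delta$ such that $\EE_QH=0$.

Under $Q$, the couple is uncorrelated, $|X|=|XY|=|H|$, and $\EE|H|^u\sim\delta^{1-u}$ for $u=2,3$. Both Lyapunov ratios are equivalent to $\sqrt{n/\lambda'}$, so (B) holds for large $n$.

Let $E=\{XY\in J\}$. Since $\mu(J)\asymp n^{-\nu}/\log n$, we have $nQ(E)\to\lambda'$. On $E$ we have $dQ/dP\le1+\delta/\mu(J)=n^{\nu-1+o(1)}$, and outside $E$ we have $dQ/dP\le1$. As $k(\nu-1)<a$, Lemma \ref{compare} shows that the lower limit of the minimax risk is at least $F_k(\lambda')$. Let $\lambda'$ decrease to $\lambda$. \qed

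\end{document}
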